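# Robust and differentially private online mean estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a longitudinal study or a federated system, the same $n$ users report new measurements in each of $T$ rounds, and each round's mean must be published before the next round begins. Some users may be malicious, and every user wants their whole history kept private. Even without privacy, the best published efficient estimator loses a factor of $\log T$ in accuracy. We introduce PROM, a polynomial-time online estimator that is both robust and differentially private. For sub-Gaussian data with identity covariance, total dimension $d$ and an $\alpha$-fraction of corrupted users, its error over all rounds together is $O(\alpha\sqrt{\log(1/\alpha)})$, using $\widetilde O(d/\alpha^2+d/(\alpha\varepsilon))$ users. The error is optimal up to a constant and the sample size up to logarithms, even among estimators that see all rounds in advance. We also obtain horizon-free guarantees for heavy-tailed data with three bounded moments.

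## 1 Introduction

Repeated collection of data from the same people compounds two risks. A malicious user gets many chances to bias the published statistics, and an honest user is exposed by every publication. The natural defense against the first risk is to remember who has behaved suspiciously. That memory is itself sensitive, and it affects every later output.

Kane, Diakonikolas, Xiao and Liu [KDXL24] formalized the robustness question as *online robust mean estimation*. Each user holds a vector in $\mathbb R^d$ whose coordinates are revealed in $T$ blocks. The estimator commits to each block of the mean as it arrives, and is judged by the Euclidean error of the concatenated answers. Treating rounds separately can lose a factor of $\sqrt T$. Their efficient filter loses only $\log T$. They remove this loss for independent rounds, using exponentially many samples, and ask whether one algorithm can have the advantages of both. Neither estimator is private.

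Offline, robustness and differential privacy (DP) are compatible. The PRIME filter of Liu, Kong, Kakade and Oh [LKKO21] achieves both with a sample size growing as $d^{3/2}$, and sum-of-squares methods reduce this to $d$ [HKM22, HKMN23]. These estimators need all coordinates at once. This leaves a basic question: *can an efficient estimator be robust, private and online, at the accuracy and sample size of the best offline estimator?*

**Sub-Gaussian distributions.** It can, and the rounds need not be independent.

**Theorem 1** (Informal Theorem 4). *PROM runs in polynomial time, and its entire output sequence is $(\varepsilon,\delta)$-DP with respect to a user's entire history. For sub-Gaussian data with identity covariance and an $\alpha$-fraction of corrupted users, it achieves error $O(\alpha\sqrt{\log(1/\alpha)})$ if $n=\widetilde\Omega(d/\alpha^2+d/(\alpha\varepsilon))$.*

| | Online | Private | Poly-time | Error | Samples, up to logs |
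|---|---|---|---|---|---|
| [LKKO21] | no | yes | yes | $O(\sigma)$ | $d/\alpha^2+d^{3/2}/(\alpha\varepsilon)$ |
| [HKMN23], Gaussian | no | yes | yes | $\widetilde O(\alpha)$ | $d/\alpha^2+d/(\alpha\varepsilon)$ |
| [KDXL24] | yes | no | yes | $O(\sigma\log T)$ | $d/\alpha^2$ |
| [KDXL24], independent rounds | yes | no | no | $O(\sigma)$ | exponential in $d$ |
| **Theorem 4** | **yes** | **yes** | **yes** | $O(\sigma)$ | $d/\alpha^2+d/(\alpha\varepsilon)$ |

*Table 1: Here $\sigma=\alpha\sqrt{\log(1/\alpha)}$ is the optimal offline error for sub-Gaussian distributions. For sufficiently small $\delta$, error $\widetilde O(\alpha)$ requires $\widetilde\Omega(d/\alpha^2+d/(\alpha\varepsilon))$ samples, even offline and without corruption [KLSU19].*

**Heavy-tailed distributions.** The same algorithm applies after changing one parameter.

**Theorem 2** (Informal Theorem 4). *Suppose the $p$-th moments are bounded for some $p\ge3$. PROM achieves error $O(\alpha^{1-1/p})$ with $\widetilde O(d/\alpha^{2-2/p}+d/(\alpha\varepsilon))$ users if the covariance is $\mathbf I$. It achieves error $O(\sqrt\alpha)$ with $\widetilde O(d/(\alpha\varepsilon))$ users if the covariance is unknown and at most $\mathbf I$.*

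With only two bounded moments our guarantee is weaker: the error is $O(\sqrt\alpha\log n)$.

### 1.1 Technical contributions

We start from the central idea of [LKKO21]: a filter can keep its set of survivors hidden and publish only noisy statistics of that set. Once those statistics are fixed, neighboring datasets remain neighboring through any number of filtering steps. Two obstacles arise online.

First, PRIME pays for every step and relies on having only polylogarithmically many. An online adversary can force fresh filtering in every round. We publish Gaussian sketches of the *accumulated* outlier score, and show that a user's squared influence on a step is at most proportional to the score that the step assigns to that user. Users are removed when their accumulated score reaches a constant. One threshold therefore limits both the harm a user can do and the privacy a user can lose.

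Second, removing a user does not undo that user's effect on answers already published. This causes the $\log T$ loss. We privately track the sum of these effects, and also remove users who become strongly correlated with the sum. This keeps the sum small, and a chaining argument shows that few honest users are removed.

### 1.2 Preliminary on differential privacy

Two datasets are *neighboring* if they differ in one user's vector. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(X)\in W)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in W)+\delta$ for all neighbors $X,X'$ and all events $W$. The output includes the answers from all rounds. We assume $\varepsilon\le1$ and $\delta\le0.01$.

### 1.3 Problem formulation

**Assumption 1.** Clean vectors $z_1,\dots,z_n\in\mathbb R^d$ are i.i.d. with mean $\mu$ and covariance $\Sigma\preceq\mathbf I$. An adversary inspects them in full and replaces at most $\alpha n$, producing $x_1,\dots,x_n$.

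The coordinates are divided into $T\le d$ known blocks. In round $t$, the estimator receives block $t$ of every $x_i$ and publishes $y_t$. Its error is $\|y-\mu\|$, where $y=(y_1,\dots,y_T)$.

**Notations.** $P_t$ is the projection onto the first $t$ blocks, with $P_0=0$, and $\bar P_t=P_t\oplus1$ acts on $\mathbb R^{d+1}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $w^{\otimes2}=ww^\top$. The set of uncorrupted users is $S_{\rm good}$. Rounding $\alpha$ up, we take $\alpha n$ to be a positive integer. Tildes hide powers of $\log(nd/\delta)$. Running times count real arithmetic operations, eigendecompositions and Gaussian samples.

**Outline.** We describe PROM in §2 and state its guarantees in §3. The appendices contain related work and all proofs.

## 2 PROM: efficient algorithm for Private Robust Online Mean estimation

### 2.1 Background on iterative filtering

A spectral filter looks for directions of excessive variance and removes users with large projections on them. PROM takes a parameter $\gamma\ge\alpha$, the scale of excess variance that it tolerates. Put
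$$\sigma=\sqrt{\alpha\gamma},\qquad R=\sqrt{d\gamma/\alpha},\qquad B=4R,\qquad L=\log\frac{nd\gamma}{\alpha\delta}.$$
For now assume $\|\mu\|\le R$; Appendix D removes this assumption. The first time $\|P_tx_i\|$ exceeds $B/2$, we replace that block and all later blocks of user $i$ by zero. Thus $\|x_i\|\le B/2$ throughout.

Each round has $\lceil B^2\rceil$ filtering steps. Number all steps consecutively by $k=1,\dots,M$, and let $H=\lfloor\log_2M\rfloor+1=O(L)$. For a large constant $C_0$, set
$$\Gamma=1+200\gamma,\quad \theta=1000\gamma,\quad \beta=\frac{C_0L}{\gamma},\quad q=\lceil C_0L\rceil,\quad \phi=\frac1{8HB^2},\quad s=\frac{C_0LB}{\varepsilon n}.$$

Let $S_k$ be the hidden set of survivors after step $k$. For a step $k$ in round $t$, define
$$\mu_k=\frac1{|S_{k-1}|}\sum_{i\in S_{k-1}}P_tx_i,\qquad \Sigma_k=\frac1n\sum_{i\in S_{k-1}}(P_tx_i-\mu_k)^{\otimes2},\qquad F_k=\frac1B P_tf(\Sigma_k),$$
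where $f(a)=\min\{1,e^{\beta(a-\Gamma)}\}$ and the mean of an empty set is zero. The matrix $BF_k$ is a soft projection onto the directions of excessive variance. The accumulated score of a vector $x$ is
$$c_k(x)=\sum_{l\le k}\|F_l(x-\mu_l)\|^2.$$

### 2.2 Publishing the accumulated score

Write $\bar x=(x,B)$ and $G_k^\top=[\,F_k,\ -F_k\mu_k/B\,]$, so that $G_k^\top\bar x=F_k(x-\mu_k)$. The following lemma ties a user's influence to their own score.

**Lemma 2.1.** *Suppose $1\le\beta B^2\le n/4$, $j\in S_{k-1}$ and $|S_{k-1}|-1\ge n/4$. Let $G_k^0$ be computed from $S_{k-1}\setminus\{j\}$. Then*
$$\|G_k-G_k^0\|_F\le\frac{16\beta B}{n}\,\|G_k^\top\bar x_j\|.$$

We aggregate steps in a binary tree. Let $I_k=\{k-2^b+1,\dots,k\}$, where $2^b$ is the largest power of two dividing $k$. The binary expansion of $k$ gives a set $\mathcal D(k)$ of at most $H$ indices whose intervals partition $\{1,\dots,k\}$. Each step belongs to at most $H$ intervals.

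At step $k$ of round $t$, we publish independent samples
$$g_{k,1},\dots,g_{k,q}\sim\mathcal N\Big(0,\ \sum_{l\in I_k}G_lG_l^\top+\phi\bar P_t\Big).\tag{1}$$
Any user can then estimate their own score by
$$\hat c_k(x)=\sum_{l\in\mathcal D(k)}\frac1q\sum_{r=1}^q\langle g_{l,r},\bar x\rangle^2.$$
This uses only coordinates that have already been revealed.

### 2.3 Controlling the effect on earlier answers

At step $k$ of round $t$, let $u_{i,k}$ be $P_{t-1}(x_i-y)$ projected onto the ball of radius $B$. Let $A_k=S_{k-1}\setminus S_k$, and define
$$a_k=\frac1n\sum_{i\in A_k}(u_{i,k},B),\qquad (E_k,Bm_k)=\sum_{l\le k}a_l.$$
Then $m_k$ is the fraction of users removed. We call $E_k$ the *drift*. It records the contribution of removed users to the published answers.

> **Algorithm 1: PROM**
>
> Initialize $S_0=[n]$ and $\widetilde E_0=0$. In round $t$, receive the new block and do the following for each step $k$ of the round.
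>
> 1. Publish the samples (1).
> 2. Form $S_k$ by removing every $i\in S_{k-1}$ who fails the *score test* $\hat c_k(x_i)\le1$ or the *drift test* $|\langle u_{i,k},\widetilde E_{k-1}\rangle|\le\theta$.
> 3. Publish $\tilde a_k=\sum_{l\in I_k}a_l+\nu_k$, where $\nu_k\sim\mathcal N(0,s^2\bar P_{t-1})$.
> 4. Set $(\widetilde E_k,B\tilde m_k)=\sum_{l\in\mathcal D(k)}\tilde a_l$. Halt if $\tilde m_k>1/4$.
>
> At the end of the round, publish $y_t$, the survivors' mean on block $t$ plus $\xi_t\sim\mathcal N(0,s^2\mathbf I)$.

There are $O(Td\gamma/\alpha)$ steps, and each takes polynomial time.

## 3 Analyses of PROM

Our regularity condition asks small subsets of the clean data to carry little variance at every scale.

**Definition 3.1.** Let $V(a)=\max_{|A|\le\lceil an\rceil}\|\frac1n\sum_{i\in A}(z_i-\mu)^{\otimes2}\|$. The points $z_1,\dots,z_n$ are *$(\alpha,\gamma)$-regular around $\mu$* if every $\|z_i-\mu\|\le R$ and
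$$\Big\|\frac1n\sum_i(z_i-\mu)\Big\|\le\sigma,\qquad \Big\|\frac1n\sum_i(z_i-\mu)^{\otimes2}-\mathbf I\Big\|\le\gamma,\qquad \sum_{\ell=0}^{\lceil\log_2n\rceil}\sqrt{V(2^{-\ell}\alpha)}\le\sqrt\gamma.$$

**Theorem 3.** *There are universal constants $c,C>0$ such that, if $\alpha\le c$ and*
$$n\ge CL^3\,\frac d{\alpha\varepsilon},\tag{2}$$
*then the following hold.*

1. *PROM is $(\varepsilon,\delta)$-DP on all inputs.*
2. *Suppose the input differs in at most $\alpha n$ users from points that are $(\alpha,\gamma)$-regular around $\mu$, and $\|\mu\|\le R$. With probability at least $1-\delta$, PROM completes every round and $\|y-\mu\|\le425\sqrt{\alpha\gamma}$.*

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Under Assumption 1, let $\alpha\le c$ and suppose one of these conditions holds:*

- *(a) For some $p\ge3$ and $K\ge1$, every unit $v$ has $\mathbb E|\langle z_1-\mu,v\rangle|^p\le K^p$, and $\gamma\ge C(K^2\alpha^{1-2/p}+\|\Sigma-\mathbf I\|)$.*
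- *(b) $\gamma\ge C\log^2n$.*

*If*
$$n\ge C\Big(\frac{d\log^6n}{\alpha\min\{\gamma,1\}}+\frac{dL^3}{\alpha\varepsilon}\Big),$$
*then PROM with the online centering of Appendix D is $(\varepsilon,\delta)$-DP and achieves $\|y-\mu\|=O(\sqrt{\alpha\gamma})$ with probability $0.9$. No bound on $\|\mu\|$ is needed.*

Theorem 1 follows with $p=\log(1/\alpha)$, $K=O(\sqrt p)$ and $\gamma=\Theta(\alpha\log(1/\alpha))$. The two parts of Theorem 2 use $\gamma=\Theta(\alpha^{1-2/p})$ and $\gamma=\Theta(1)$. Case (b) gives the guarantee for two moments.

## 4 Conclusion

For sub-Gaussian data with identity covariance, answering online costs a robust and private estimator at most a constant factor in accuracy and logarithmic factors in sample size. A filter with hidden survivors can run for polynomially many steps because each user's privacy cost is charged to that user's outlier score.

Two questions remain. We do not know whether the logarithmic loss under two moments can be removed privately with a nearly linear number of users. Our Gaussian sketches also give only approximate DP, so the pure-DP case is not resolved here.

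## A Related work

**Robust estimation.** The online model, and the idea of carrying a filter across rounds, are due to [KDXL24]. Matrix-exponential outlier scores come from [DHL19]. Definition 3.1 is a multiscale version of the stability condition studied in [DKP20], and Appendix D uses similar truncation and contraction arguments. Lemma C.3 is a dyadic maximal inequality in the style of Rademacher–Menshov and Christ–Kiselev [CK01].

**Private statistical analysis.** Filtering a hidden set with public statistics is the framework of [LKKO21, §2.2]. Our removal rule depends only on a user's own data and the transcript, as in the billboard model [HHRRW14]. Tree aggregation is from [DNPR10, CSS11]. Releasing Gaussian samples with a data-dependent covariance appears in [BBDS12, AKTVZ23, BHS23]. Retiring users who exhaust an individual privacy budget appears in [FZ21]. Our contributions are the use of Lemma 2.1 to make the outlier score serve as that budget, the continual sketch of accumulated scores, and the drift test.

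Asi and Liu [AL24] privately answer successive mean queries when the reports lie in a small ball. Their goal differs from ours, which is a dimension-free bound on the total effect of corruption.

## B Proof of part 1 of Theorem 3 on differential privacy

We choose $C_0$ large, and then $C$ large relative to $C_0$. By (2),
$$1\le\beta B^2=\frac{16C_0Ld}{\alpha}\le\frac{16C_0\varepsilon}{CL^2}\,n.\tag{3}$$

### B.1 Bounds on the noise

Fix the input and one extra vector $x_0$ with $\|x_0\|\le B/2$. With probability at least $1-\delta/2$, the following hold at every executed step, for all $0\le i\le n$:
$$\tfrac12c_k(x_i)\le\hat c_k(x_i)\le2c_k(x_i)+\tfrac12,\tag{4}$$
$$|\tilde m_k-m_k|\le\tfrac18,\qquad |\langle(u_{i,k},0),\nu_k\rangle|\le\gamma/H,\qquad \|(\xi_1,\dots,\xi_T)\|\le\sigma.\tag{5}$$

For (4), condition on the past before the samples of step $l$ are drawn. The average $\frac1q\sum_r\langle g_{l,r},\bar x_i\rangle^2$ is distributed as $\chi_q^2/q$ times
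$$\sum_{l'\in I_l}\|G_{l'}^\top\bar x_i\|^2+\phi\|\bar P_t\bar x_i\|^2.$$
The factor $\chi_q^2/q$ lies in $[1/2,2]$ except with probability $2e^{-\Omega(q)}$. Take a union bound over $i,l$, sum over $\mathcal D(k)$, and use $2H\phi\|\bar x_i\|^2\le1/2$.

For (5), note that $u_{i,k}$ is determined before $\nu_k$ is drawn. Gaussian tails bound the three quantities by $O(Hs\sqrt L/B)$, $O(Bs\sqrt L)$ and $O(s\sqrt{dL})$. Substituting (2) gives (5).

Each step adds at most $1$ to a score, since $\|F_k\|\le1/B$. Therefore (4) gives
$$\hat c_{k-1}(x_i)\le1\ \Rightarrow\ c_k(x_i)\le3,\qquad\quad \hat c_k(x_i)>1\ \Rightarrow\ c_k(x_i)>\tfrac14,\tag{6}$$
where $\hat c_0=0$.

### B.2 Proof of Lemma 2.1

Work on the range of $P_t$, and use a superscript $0$ for quantities computed without $j$. Let $N=|S_{k-1}|$ and $u=P_tx_j-\mu_k$. Then $\|u\|\le B$ and
$$\mu_k-\mu_k^0=\frac u{N-1},\qquad \Sigma_k-\Sigma_k^0=\frac{N}{(N-1)n}\,uu^\top.$$
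Let $(\lambda_a,v_a)$ and $(\lambda_b^0,w_b)$ be orthonormal eigensystems of $\Sigma_k$ and $\Sigma_k^0$. We have
$$v_a^\top\big(f(\Sigma_k)-f(\Sigma_k^0)\big)w_b=\big(f(\lambda_a)-f(\lambda_b^0)\big)\langle v_a,w_b\rangle,$$
and $|(\lambda_a-\lambda_b^0)\langle v_a,w_b\rangle|\le\frac2n|\langle v_a,u\rangle\langle w_b,u\rangle|$. Since $\log f$ is $\beta$-Lipschitz,
$$(f(x)-f(x'))^2\le\beta^2(x-x')^2\big(f(x)^2+f(x')^2\big).$$
Squaring the entries and summing over $a,b$ yields
$$\|F_k-F_k^0\|_F\le\frac{2\beta B}n\big(\|F_ku\|+\|F_k^0u\|\big)\le\frac{2\beta B}n\big(2\|F_ku\|+B\|F_k-F_k^0\|_F\big).$$
Hence $\|F_k-F_k^0\|_F\le8\beta B\|F_ku\|/n$. For the last column of $G_k^\top$,
$$\frac{\|F_k\mu_k-F_k^0\mu_k^0\|}B\le\frac{4\|F_ku\|}{nB}+\frac12\|F_k-F_k^0\|_F\le\frac{8\beta B}n\|F_ku\|.$$
Add the two bounds and use $F_ku=G_k^\top\bar x_j$. ∎

### B.3 Accounting for the releases

Let $\lambda=2\log(2/\delta)/\varepsilon\ge1$. Define the *cost* of a pair of distributions by
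$$\rho(P,Q)=\lambda^{-2}\log\mathbb E_P(dP/dQ)^\lambda.$$
Costs add over independent samples. Two Gaussians with covariance $s^2\mathbf I$ and means at distance $D$ have cost $(1+1/\lambda)D^2/(2s^2)\le D^2/s^2$.

**Lemma B.1.** *Let $A=GG^\top+\phi\mathbf I$, $A'=G'G'^\top+\phi\mathbf I$ and $r=\|G-G'\|_F/\sqrt\phi\le1/(6\lambda)$. Then $\rho(\mathcal N(0,A),\mathcal N(0,A'))\le9r^2$.*

*Proof.* With $J=G-G'$, we have $A-A'=JG'^\top+G'J^\top+JJ^\top$. Also $\|A'^{-1/2}G'\|\le1$ and $\|A'^{-1/2}J\|_F\le r$. So the eigenvalues $e_a$ of $A'^{-1/2}(A-A')A'^{-1/2}$ satisfy $\sum_ae_a^2\le(2r+r^2)^2\le9r^2$, and $|\lambda e_a|\le1/2$. A Gaussian integral gives
$$\lambda^2\rho=\sum_a\Big(-\frac\lambda2\log(1+e_a)-\frac12\log(1-\lambda e_a)\Big)\le\lambda^2\sum_ae_a^2,$$
where we used $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. ∎

Fix neighbors $X,X'$ that differ at user $j$. Generate the transcript of all releases from $X$, and replay the removal rules on $X'$ with that same transcript. Primes denote the replayed quantities. A user's removal depends only on their own data and the transcript, so
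$$S_k\setminus\{j\}=S_k'\setminus\{j\}\quad\text{for every }k.\tag{7}$$
This is our counterpart of [LKKO21, Lemma 2.1]. Halting is determined by the transcript as well.

Each release has two conditional distributions given the past, one under $X$ and one under $X'$. We bound the sum of their costs on the event (4)–(5) with $x_0=x_j'$. On this event, the set in (7) has at least $n/4$ members whenever it is used for a sketch or an answer.

**Sketches.** Let $\Delta^2=\sum_k\|G_k-G_k'\|_F^2$ and $\kappa=16\beta B/n$. By (6),
$$\sum_{k:\,j\in S_{k-1}}\|G_k^\top\bar x_j\|^2\le3,\qquad \sum_{k:\,j\in S'_{k-1}}\|G_k^\top\bar x_j'\|^2\le3.$$
Replacing $G_k$ by $G_k'$ in the second sum increases its square root by at most $2B\Delta$. By (7), both runs have the same $G_k^0$. Lemma 2.1 and the triangle inequality now give
$$\Delta\le\kappa\,(2\sqrt3+2B\Delta).$$
By (3), $2B\kappa\le1/2$. Thus $\Delta\le7\kappa$ and $B\Delta=O(C_0\varepsilon/(CL^2))$. In particular $\Delta/\sqrt\phi\le1/(6\lambda)$.

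Apply Lemma B.1 on the range of $\bar P_t$, with $G$ the horizontal concatenation of the $G_l$ for $l\in I_k$. Each step lies in at most $H$ intervals, so all the sketches together cost at most
$$\frac{9qH\Delta^2}{\phi}=72qH^2B^2\Delta^2=O\Big(\frac{C_0^3\varepsilon^2}{C^2L}\Big).$$

**Drift and count.** Users other than $j$ contribute identically in the two runs. In each run, $j$ contributes to at most one $a_l$, with norm at most $\sqrt2B/n$. The squared differences between the conditional means of the $\tilde a_k$ therefore sum to at most $8HB^2/n^2$.

**Answers.** Let $w_t$ be the mean on block $t$ of the set in (7) at the end of round $t$. Jensen's inequality gives $\sum_t\|w_t\|^2\le\frac4n\sum_i\|x_i\|^2\le B^2$. Including $j$ moves this mean by at most $4/n$ times the distance from $w_t$ to block $t$ of $j$'s vector. Over all rounds, the total Euclidean change is at most $6B/n$. The two runs therefore differ by at most $12B/n$.

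The last two kinds of release cost at most $(8H+144)B^2/(ns)^2=O(\varepsilon^2/(C_0^2L))$. Consequently the total cost satisfies
$$\rho_{\rm tot}\le\frac{\varepsilon^2}{4L}\le\frac{\varepsilon}{2\lambda}$$
with probability at least $1-\delta/2$ under $X$.

Let $Z$ be the log-likelihood ratio of the transcript. Iterated conditioning gives $\mathbb E\exp(\lambda Z-\lambda^2\rho_{\rm tot})\le1$. By Markov's inequality,
$$\mathbb P(Z>\varepsilon)\le\delta/2+e^{-\lambda\varepsilon/2}=\delta.$$
This implies $(\varepsilon,\delta)$-DP for the transcript, and hence for $y$. ∎

## C Proof of part 2 of Theorem 3 on accuracy

Assume (4)–(5). The rest of the argument is deterministic, and $\alpha$ is taken sufficiently small. Good users have norm at most $2R$, so their reports are never truncated. Regularity gives $V(\alpha)\le\gamma$. Splitting a set $A$ with $|A|\le6\alpha n$ into six parts and applying Cauchy–Schwarz gives
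$$\Big\|\frac1n\sum_{i\in A}(z_i-\mu)^{\otimes2}\Big\|\le6\gamma,\qquad \Big\|\frac1n\sum_{i\notin A}(z_i-\mu)\Big\|\le7\sigma.\tag{8}$$

Suppose a set $S$ contains at least $(1-3\alpha)n$ good users, and let $\mu_S$ be the mean of $P_tx_i$ over $S$. Put $w=|S\cap S_{\rm good}|/n\ge1/2$ and $h=\frac1n\sum_{S\cap S_{\rm good}}P_t(z_i-\mu)$. Then
$$w(\mu_S-P_t\mu)=h+\frac1n\sum_{i\in S\setminus S_{\rm good}}(P_tx_i-\mu_S),\qquad \|h\|\le7\sigma.\tag{9}$$

### C.1 Analysis of the score test

**Lemma C.1.** *Suppose at most $2\alpha n$ good users were removed before step $k$. Then $\tau:=\sum_{l\le k}\|F_l\|_F^2\le\alpha/(40\gamma)$, and fewer than $\alpha n$ good users fail the score test through step $k$.*

*Proof.* Let $U_l=\frac1n\sum_{i\in S_{l-1}\setminus S_{\rm good}}\|F_l(x_i-\mu_l)\|^2$. By (6), $\sum_{l\le k}U_l\le3\alpha$. Apply $F_l$ to (9) with $S=S_{l-1}$, and use Cauchy–Schwarz:
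$$\sum_{l\le k}\|F_l(\mu_l-\mu)\|^2\le8\sum_{l\le k}\big(49\sigma^2\|F_l\|_F^2+\alpha U_l\big)=O(\alpha\gamma\tau+\alpha^2).\tag{10}$$
Expanding the good users' contribution around $\mu$ gives
$$\operatorname{tr}(F_l^2\Sigma_l)\le U_l+(1+\gamma+49\sigma^2)\|F_l\|_F^2+2\|F_l(\mu_l-\mu)\|^2.$$
On the other hand, $f\le e^{-\beta\gamma}$ below $\Gamma-\gamma$, so
$$\operatorname{tr}(F_l^2\Sigma_l)\ge(\Gamma-\gamma)\|F_l\|_F^2-\Gamma de^{-2\beta\gamma}/B^2.$$
By the choice of $\beta$, the subtracted terms sum to at most $\alpha$ over all steps. Thus $198\gamma\tau\le4\alpha+O(\alpha\gamma\tau+\alpha^2)$, which proves the bound on $\tau$.

The right side of (10) is now $O(\alpha^2)$. By (6) and the triangle inequality, a good user who fails the score test has $\sum_{l\le k}\|F_l(z_i-\mu)\|^2\ge1/16$. If $\alpha n$ such users existed, then $\alpha/16\le V(\alpha)\tau\le\alpha/40$, a contradiction. ∎

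**Lemma C.2.** *Suppose at most $2\alpha n$ good users have been removed by the end of round $t$, leaving $S$. Then $\|\mu_S-P_t\mu\|\le43\sigma$. Moreover, every $A\subseteq S$ with $|A|\le3\alpha n$ satisfies*
$$\Big\|\frac1n\sum_{i\in A}P_t(x_i-\mu)\Big\|\le15\sqrt{\gamma|A|/n}.$$

*Proof.* A step with $\|\Sigma_k\|\ge\Gamma$ adds at least $1/B^2$ to $\tau$. The round has at least $B^2$ steps and $\tau<1$, so some step has $\|\Sigma_k\|<\Gamma$. Removing users only decreases this matrix, by the rank-one identity in §B.2. Hence $\frac1n\sum_S(P_tx_i-\mu_S)^{\otimes2}\preceq\Gamma\mathbf I$.

Fix a unit vector $v$ in the range of $P_t$. The good users in $S\setminus A$ comprise all but at most $6\alpha n$ users. A sum of squared deviations is smallest at the mean, so (8) gives
$$\frac1n\sum_{i\in(S\setminus A)\cap S_{\rm good}}\langle z_i-\mu_S,v\rangle^2\ge1-7\gamma-98\sigma^2.$$
Subtracting, $\frac1n\sum_A\langle x_i-\mu_S,v\rangle^2\le208\gamma$. By Cauchy–Schwarz,
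$$\Big\|\frac1n\sum_{i\in A}(P_tx_i-\mu_S)\Big\|\le\sqrt{208\gamma|A|/n}.$$
Taking $A=S\setminus S_{\rm good}$ in (9) proves the first claim. Recentering at $P_t\mu$ adds at most $43\sigma|A|/n$, which proves the second. ∎

### C.2 A maximal inequality

**Lemma C.3.** *Let $0=m_0\le\dots\le m_k\le3\alpha$ be multiples of $1/n$. Suppose $E_0=0$ and $\|E_b-E_a\|^2\le Q(m_b-m_a)$ for all $a\le b\le k$. For any set $A$ of $\alpha n$ users and any indices $k_i\le k$,*
$$\frac1n\sum_{i\in A}\langle z_i-\mu,E_{k_i}\rangle^2\le16Q\alpha\gamma.$$

*Proof.* At level $\ell$, divide $[0,4\alpha)$ into $2^\ell$ equal half-open windows. Let $\pi_\ell(b)$ be the first index $a$ such that $m_a$ lies in the same window as $m_b$. Then $\pi_0(b)=0$. At level $\lceil\log_2n\rceil$ the windows are shorter than $1/n$, so $E_{\pi_\ell(b)}=E_b$.

The increment $E_{\pi_\ell(b)}-E_{\pi_{\ell-1}(b)}$ depends only on the level-$\ell$ window of $m_b$. Its squared norm is at most $8Q\alpha2^{-\ell}$. Partition $A$ by the window of $m_{k_i}$, and divide each part into groups of size at most $\lceil2^{-\ell}\alpha n\rceil$. This requires at most $2^{\ell+1}$ groups. Hence
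$$\frac1n\sum_{i\in A}\langle z_i-\mu,E_{\pi_\ell(k_i)}-E_{\pi_{\ell-1}(k_i)}\rangle^2\le16Q\alpha\,V(2^{-\ell}\alpha).$$
Take square roots, sum over $\ell$ by the triangle inequality, and apply Definition 3.1. ∎

### C.3 Analysis of the drift test

We prove the following by induction on $k$. Both statements are trivial for $k=0$.

- **(I)** Through step $k$, each of the two tests has removed fewer than $\alpha n$ good users, and no vector $P_{t-1}(x_i-y)$ has been clipped.
- **(II)** $\|E_b-E_a\|^2\le12\theta(m_b-m_a)$ for all $a\le b\le k$.

Statement (I) gives $m_k\le3\alpha$, so by (5) the algorithm does not halt.

**The invariants imply accuracy.** Suppose they hold at the last step $k$ of round $t$. For $t'\le t$, the survivors of round $t'$ are the members of $S_k$ together with the users removed in rounds $t'+1,\dots,t$. The latter are exactly the users contributing to block $t'$ of $E_k$. Therefore block $t'$ of
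$$E_k+\frac1n\sum_{i\in S_k}P_t(x_i-y)$$
equals $-\xi_{t'}$ times the fraction of users who survived round $t'$. By (5), this vector has norm at most $\sigma$. Since $\|E_k\|\le6\sqrt{\theta\alpha}\le190\sigma$, Lemma C.2 gives
$$\|P_t(y-\mu)\|\le2(190\sigma+\sigma)+43\sigma=425\sigma.\tag{11}$$

**Induction step for (I).** Let $k$ be a step of round $t$, and assume the invariants through step $k-1$. Then (11) holds for round $t-1$. Since $\sigma\le\alpha R$, we have $\|P_{t-1}(x_i-y)\|\le3R+425\sigma\le B$, so there is no clipping.

Apart from the count coordinate, $\nu_l$ is supported on the blocks published before step $l$, and so is $E_l$. Summing the middle bound of (5) over $\mathcal D(l-1)$ therefore gives
$$|\langle u_{i,l},\widetilde E_{l-1}\rangle-\langle x_i-y,E_{l-1}\rangle|\le\gamma\qquad(l\le k).\tag{12}$$

Lemma C.1 handles the score test. Suppose $\alpha n$ good users fail the drift test, at steps $l_i\le k$. We have $|\langle y-\mu,E_{l_i-1}\rangle|\le425\cdot190\,\sigma^2\le\gamma$. By (12), each of these users satisfies
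$$|\langle z_i-\mu,E_{l_i-1}\rangle|\ge\theta-2\gamma\ge\theta/2.$$
Lemma C.3, applied through step $k-1$, gives $\alpha\theta^2/4\le192\theta\alpha\gamma$. This means $\theta\le768\gamma$, a contradiction. Thus (I) holds.

**Induction step for (II).** Write $e_l=E_l-E_{l-1}$. In the first round $e_l=0$. Afterwards, Lemma C.2 and (11) for the preceding round give
$$\|e_l\|^2\le\big(15\sqrt{\gamma|A_l|/n}+425\sigma|A_l|/n\big)^2\le\theta(m_l-m_{l-1}).\tag{13}$$
Fix $a$, and let $a+2\le l\le k$. Every user in $A_l$ passed the drift tests at steps $a+1$ and $l-1$. By (12),
$$\langle e_l,E_{l-2}-E_a\rangle\le4\theta(m_l-m_{l-1}).$$
It follows that
$$\begin{aligned}\|E_l-E_a\|^2-\|E_{l-1}-E_a\|^2&=2\langle e_l,E_{l-2}-E_a\rangle+2\langle e_l,e_{l-1}\rangle+\|e_l\|^2\\&\le8\theta(m_l-m_{l-1})+2\|e_l\|^2+\|e_{l-1}\|^2.\end{aligned}$$
For $l=a+1$, the left side equals $\|e_l\|^2$. Summing over $l$ and applying (13) gives $\|E_k-E_a\|^2\le11\theta(m_k-m_a)$, which proves (II).

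The induction is complete, and (11) with $t=T$ proves the theorem. ∎

## D Proof of Theorem 4

### D.1 Regularity of the clean sample

**Lemma D.1.** *Under the hypotheses of Theorem 4, with probability $0.95$, the clean sample can be made $(\alpha,\gamma)$-regular by changing at most $\alpha n/2$ points.*

*Proof.* Replace $z_i$ by $\mu$ whenever $\|z_i-\mu\|>R$, and let $w_i$ be the resulting point minus $\mu$. Implicit constants below do not depend on $C$.

Consider case (a). Minkowski's inequality gives $\mathbb E\|z_i-\mu\|^p\le K^pd^{p/2}$. Each point is therefore replaced with probability at most $(K^2\alpha/\gamma)^{p/2}\le\alpha/C$. By Hölder's inequality,
$$\|\mathbb Ew_i\|\le K\alpha^{1-1/p}\le\sigma/\sqrt C,\qquad \|\mathbb Ew_i^{\otimes2}-\mathbf I\|\le K^2\alpha^{1-2/p}+\|\Sigma-\mathbf I\|\le\gamma/C.$$
The empirical mean of the $w_i$ has expected squared deviation at most $d/n\le\sigma^2/C$.

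For independent uniform signs $r_i$, the matrix Bernstein inequality [Tro15, Theorem 6.1.1] gives
$$\Lambda:=\mathbb E\Big\|\frac1n\sum_ir_iw_i^{\otimes2}\Big\|=O\Big(\sqrt{\frac{R^2\log(2d)}n}+\frac{R^2\log(2d)}n\Big)=O\Big(\frac\gamma{\sqrt C\log^2n}\Big).$$
Here we used $\|w_i\|\le R$ and $\mathbb Ew_i^{\otimes2}\preceq\mathbf I$. By symmetrization, the empirical second moment has expected spectral deviation at most $2\Lambda$.

To bound $V(a)$ for $a\le\alpha$, put $a'=\lceil an\rceil/n\le\alpha$ and $b=Ka'^{-1/p}$. Then
$$V(a)\le a'b^2+\sup_{\|v\|=1}\frac1n\sum_i\big(\langle w_i,v\rangle^2-b^2\big)_+.$$
Each summand has expectation at most $K^pb^{2-p}=K^2a'^{1-2/p}$. Symmetrization and contraction for the 1-Lipschitz map $x\mapsto(x-b^2)_+$ give
$$\mathbb EV(a)\le2K^2a'^{1-2/p}+4\Lambda\le\frac{2\gamma}C\Big(\frac a\alpha+\frac1{\alpha n}\Big)^{1/3}+4\Lambda.$$
Since $\alpha n\ge\log^6n$, Jensen's inequality yields $\mathbb E\sum_\ell\sqrt{V(2^{-\ell}\alpha)}=O(C^{-1/4}\sqrt\gamma)$. For large $C$, Markov's inequality now gives the three regularity conditions and the bound on the number of replacements.

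In case (b), the replacement probability is at most $d/R^2=\alpha/\gamma\le\alpha/C$. Also $\|\mathbb Ew_i\|\le\sqrt{\alpha/\gamma}\le\sigma/C$ and $\|\mathbb Ew_i^{\otimes2}-\mathbf I\|\le1\le\gamma/C$. The deviation bounds are unchanged. Finally, $\mathbb EV(a)\le1+2\Lambda$, so the sum over scales has expectation $O(\log n+C^{-1/4}\sqrt\gamma)=O(C^{-1/4}\sqrt\gamma)$. Conclude as before. ∎

### D.2 Private centering

As in [LKKO21], we use the private histogram of [KV18, Lemma 2.3]. For any countable collection of disjoint bins, it is $(\varepsilon',\delta')$-DP. With probability $1-\zeta$, it estimates all empirical bin frequencies within $O(\log(n/(\delta'\zeta))/(\varepsilon'n))$.

When a coordinate arrives, apply this mechanism with bins of length $20$ and
$$\varepsilon'=\frac{\varepsilon}{4\sqrt{2d\log(4/\delta)}},\qquad \delta'=\frac{\delta}{4d},\qquad \zeta=\frac1{100d}.$$
Subtract the midpoint of the bin with the largest estimate from all reports on that coordinate. By advanced composition, the vector of midpoints is $(\varepsilon/2,\delta/2)$-DP.

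With probability $0.98$, all frequency errors are at most $0.01$ and, in every coordinate, at least $98\%$ of the clean samples lie within $10$ of the mean. The second statement follows from the Chebyshev and Hoeffding inequalities. That interval meets at most two bins, so for small $\alpha$ the selected bin meets it. The translated mean thus has norm at most $20\sqrt d\le R$.

Run PROM on the translated reports with parameters $(2\alpha,\gamma,\varepsilon/2,\delta/2)$. The midpoints do not depend on PROM's releases, so for the privacy analysis they may be drawn first. Basic composition gives $(\varepsilon,\delta)$-DP.

After enlarging $C$, Lemma D.1 applies with $2\alpha$ in place of $\alpha$. The input then differs from a $(2\alpha,\gamma)$-regular sample in at most $2\alpha n$ users. Theorem 3 gives error $O(\sqrt{\alpha\gamma})$, and the total failure probability is below $0.1$. ∎

## References

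- [AKTVZ23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust, and optimal. STOC 2023.
- [AL24] H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. AISTATS 2024.
- [BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [CK01] M. Christ, A. Kiselev. Maximal functions associated to filtrations. J. Funct. Anal., 2001.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [DHL19] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019.
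- [DKP20] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS 2020.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
- [HHRRW14] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.
- [HKM22] S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- [KDXL24] D. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. SODA 2024; arXiv:2310.15932.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
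- [KV18] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.
- [LKKO21] X. Liu, W. Kong, S. Kakade, S. Oh. Robust and differentially private mean estimation. NeurIPS 2021; arXiv:2102.09159.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
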